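# Quadratic versus Exponential Overshoot of a Non-Monotonic Extragradient Method for Unconstrained Affine Variational Inequalities and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial Tseng method of Khunpanuk, Panyanak and Pakkaranang lets its step size rise by summable increments. We study this restriction for unconstrained variational inequalities with a monotone affine operator. Let $K$ be the Lipschitz constant times the largest step that the increments permit, and let $\mu\in(0,1)$ be the step size parameter. Suppose that the demicontractive mapping is also affine and that the two linear parts commute. If $\mu$ is below a small absolute constant, or if the operator is normal and $\mu<1/\sqrt2$, then the error overshoots by a factor $O(1+K^2)$ in every Hilbert space, and the exponent is optimal. For normal operators, a polynomial bound holds for every $\mu$. In all these cases, summability can be dropped when the operator is invertible. Two planar examples show the limits of these results. One has a non-normal matrix, the identity mapping and any $\mu\ge0.9$. The other has a diagonal matrix, a mapping arbitrarily close to $u\mapsto u/2$ and any $\mu$. In both, suitable summable increments give an overshoot $e^{\Theta(K)}$, and suitable constant increments make the iterates unbounded.

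**Keywords:** variational inequalities; fixed point problem; Tseng's extragradient method; non-monotonic step size; transient growth

**MSC:** 47J20; 47H05; 65K15; 65F10; 47A25

## 1. Introduction

Let $\mathcal X$ be a real Hilbert space, let $\mathcal Y\subset\mathcal X$ be nonempty, closed and convex, and let $\mathcal F,\mathcal T:\mathcal X\to\mathcal X$. We consider the common solution problem

$$\text{find } r^*\in\mathcal Y \text{ with } \mathcal T(r^*)=r^* \text{ and } \langle\mathcal F(r^*),y-r^*\rangle\ge0,\ \forall y\in\mathcal Y. \tag{1}$$

The extragradient methods of Korpelevich [2] and Tseng [3] need a step size below $1/L$, where $L$ is a Lipschitz constant of $\mathcal F$. When $L$ is unknown, it can be estimated from the two points $t_k,y_k$ at which $\mathcal F$ has just been evaluated:

$$\lambda_{k+1}=\min\Big\{\lambda_k+\varkappa_k,\ \frac{\mu\|t_k-y_k\|}{\|\mathcal F(t_k)-\mathcal F(y_k)\|}\Big\}. \tag{2}$$

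Yang and Liu [4] used this rule with $\varkappa_k=0$. Liu and Yang [5] allowed increments with $P=\sum_k\varkappa_k<+\infty$; see also [6]. Khunpanuk, Panyanak and Pakkaranang [1] combined (2) with inertia, shrinkage towards the origin and a relaxed step of $\mathcal T$. They proved strong convergence for pseudomonotone $\mathcal F$ and $\rho$-demicontractive $\mathcal T$. Other ways of letting the step grow are developed in [7–9].

In [1], summability ensures that the extragradient step decreases the error from some index onwards. The proof says nothing about the earlier iterates. A hump appears in some of the reported error curves, and Section 5 of [1] attributes it to the variable step size and finds it harmless there. Those experiments suggest looking at affine data: the first has $\mathcal F(u)=Mu+q$ and $\mathcal T(u)=u/2$, and all three use a linear $\mathcal T$.

There is a second reason to do so. With $\varkappa_k=+\infty$, rule (2) is a damped step of Barzilai–Borwein type [10,13]. For symmetric positive definite matrices, the Barzilai–Borwein method converges with no restriction on the growth of its steps, as shown by Raydan [11] and, with a linear rate, by Dai and Liao [12]. It can cycle for nonquadratic functions [14]. The convergence proofs proceed through an orthonormal basis of eigenvectors, which a monotone matrix need not have. This leads to the following question:

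*On affine problems, how high can the hump be, and can the summability of the increments be removed?*

We study Algorithm 2 of [1] with $\mathcal Y=\mathcal X$ and $\mathcal F(u)=Mu+q$ monotone. Put $K=(\lambda_1+P)L$.

1. Let $\mathcal T$ be affine, with linear part commuting with $M$. Let $M$ be normal, or let $\mu$ be below an absolute constant $\mu_0$. Then the hump is polynomial in $K$, independently of the dimension. Its degree is two when $\mu<1/\sqrt2$. If $M$ is also invertible, the method converges for arbitrary increments (Theorem 1 and Corollary 1).
2. A restriction on $\mu$ is necessary for non-normal $M$. For every $\mu\ge0.9$, both conclusions fail for a $2\times2$ matrix with $\mathcal T=I$ (Theorem 2).
3. Commutativity cannot be dropped, whatever $\mu$ is. Both conclusions fail for a diagonal positive definite $2\times2$ matrix when $u/2$ is composed with a suitable, arbitrarily small rotation (Theorem 3).

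In both examples the hump can be exponential in $K$, which is the largest order possible in this setting (Corollary 2). We do not know of earlier bounds or examples of this kind for rule (2) with affine operators.

The proof for normal operators develops Raydan's idea of controlling large eigenvalues by smaller ones. For general monotone operators we use von Neumann's inequality [15] and a comparison with a stable rational scheme, a device familiar from the approximation of semigroups [16].

Section 2 collects the tools. Section 3 contains the theorems and their proofs. Section 4 gives further examples, and Section 5 discusses the findings.

## 2. Preliminaries

A bounded linear operator $M$ is *monotone* if $\langle Mx,x\rangle\ge0$ for all $x$, and *normal* if $M^*M=MM^*$. Throughout,

$$p(s)=1-s+s^2 .$$

**Definition 1.** A mapping $\mathcal T$ with a fixed point is *$\rho$-demicontractive*, where $0\le\rho<1$, if $\|\mathcal T(z)-r\|^2\le\|z-r\|^2+\rho\|z-\mathcal T(z)\|^2$ for all $z\in\mathcal X$ and all fixed points $r$.

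Expanding the square, as in inequality (32) of [1], gives

$$\|(1-\alpha)z+\alpha\mathcal T(z)-r\|\le\|z-r\|,\qquad 0\le\alpha\le1-\rho. \tag{3}$$

**Lemma 1** (von Neumann [15])**.** *Let $M$ be bounded, linear and monotone. Let $h$ be a real rational function that is bounded on the half-plane $\operatorname{Re}s\ge0$. Then $\|h(M)\|\le\sup_{\zeta\in\mathbb R}|h(i\zeta)|$.*

**Lemma 2.** *Let $M$ be bounded, linear and monotone. For $x\in\mathcal X$ and $\lambda>0$,*

$$\|p(\lambda M)x\|^2\le\|x\|^2-\lambda^2\|Mx\|^2+\lambda^4\|M^2x\|^2. \tag{4}$$

*If, in addition, $\tau\|M^2x\|\le\mu\|Mx\|$ with $\tau>0$ and $0<\mu<1$, then:*

*(a) $\tau\|Mx\|\le2\mu\|x\|$ and $\tau^2\|M^2x\|\le2\mu^2\|x\|$. For normal $M$, both factors $2$ can be omitted.*

*(b) $\|p(\tau M)x\|\le\|x\|$.*

*(c) $\|p(\lambda M)x\|\le\max\{1,2(\mu\lambda/\tau)^\gamma\}\|x\|$ for all $\lambda>0$ and $\gamma\ge2$.*

**Proof.** Put $y=x-\lambda Mx$, so that $p(\lambda M)x=x-\lambda My$. The right side of (4) minus the left side equals $2\lambda\langle My,y\rangle\ge0$.

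The right side of (4) is therefore nonnegative for every $\lambda$. This gives Kato's inequality [17],
$$\|Mx\|^2\le2\|x\|\|M^2x\|.$$
For normal $M$ we have $\|Mx\|^2\le\|x\|\|M^*Mx\|=\|x\|\|M^2x\|$. Part (a) follows.

Let $t=\mu\lambda/\tau$. By (4),
$$\|p(\lambda M)x\|^2\le\|x\|^2+(t^2-1)\lambda^2\|Mx\|^2.$$
For $t\le1$ this is at most $\|x\|^2$, which includes (b). For $t>1$, part (a) bounds it by $(1+4t^2(t^2-1))\|x\|^2=(2t^2-1)^2\|x\|^2$. This proves (c). $\square$

The polynomial $p$ is unbounded on the right half-plane. The next lemma splits it into a strongly damped part and a remainder that vanishes to sixth order at the origin.

**Lemma 3.** *There are constants $c_0\in(0,1)$ and $C_0>0$, and real rational functions $f,e$ bounded on $\operatorname{Re}s\ge0$, such that $p(s)=f(s)+s^2e(s)$ and*

$$|f(i\zeta)|\le(1+c_0\zeta^2)^{-3},\qquad |e(i\zeta)|\le\frac{C_0\zeta^4}{(1+\zeta^2)^2},\qquad\forall\zeta\in\mathbb R. \tag{5}$$

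**Proof.** Let $a>b>0$ satisfy $a+b=1/3$ and $ab=1/126$, so that $a^2+b^2=2/21$. Put $c_0=b^2/2$ and
$$f_0(s)=\tfrac12\big[(1+as)^{-6}+(1+bs)^{-6}\big].$$
Then $f_0(s)=1-s+s^2+O(s^3)$. Hence $|(p-f_0)(i\zeta)|\le C_1|\zeta|^3$ on $\mathbb R$ for some $C_1$. Also $|f_0(i\zeta)|\le(1+2c_0\zeta^2)^{-3}$.

Let $\chi(s)=1-(1-(1+s)^{-9})^3$. Then $\chi(s)=1+O(s^3)$ and $|\chi(i\zeta)|\le7(1+\zeta^2)^{-9/2}$. With $D=\max\{1,7C_1/(3c_0)\}$, define
$$f(s)=f_0(s)+(p(s)-f_0(s))\chi(Ds).$$
At $s=i\zeta$, the second term has modulus at most
$$\frac{7C_1}{D}\,\frac{\zeta^2}{(1+\zeta^2)^4}\le\frac{3c_0\zeta^2}{(1+2c_0\zeta^2)^4}\le(1+c_0\zeta^2)^{-3}-(1+2c_0\zeta^2)^{-3},$$
where the last step is the mean value theorem. This proves the bound on $f$.

The function $p-f=(p-f_0)(1-\chi(Ds))$ is $O(s^6)$ at zero and $O(s^2)$ at infinity, and its poles are negative real numbers. Thus $e=(p-f)/s^2$ has the required properties. $\square$

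We use the following conditions.

**(S1)** $\mathcal Y=\mathcal X$ and $\mathcal F(u)=Mu+q$, where $M$ is bounded, linear and monotone. We write $L=\|M\|>0$ and $\sigma=\inf_{\|x\|=1}\|Mx\|\ge0$.

**(S2)** $\mathcal T$ is $\rho$-demicontractive, and $r^*$ is a solution of (1).

**(S3)** $\mathcal T(u)=r^*+N(u-r^*)$, where $N$ is bounded and linear and $NM=MN$.

## 3. Main Results

We first restate Algorithm 2 of [1] for $\mathcal Y=\mathcal X$, with wider parameter ranges.

> **Algorithm 1** (Inertial Tseng method with arbitrary increments)
>
> **Step 0:** Choose $u_0,u_1\in\mathcal X$, $\mu\in(0,1)$, $\lambda_1>0$, and sequences $\varkappa_k\in[0,+\infty]$, $\beta_k\in[0,1)$, $\epsilon_k\ge0$, $\alpha_k\in[0,1-\rho]$.
>
> **Step 1:** Choose $\theta_k\ge0$ with $\theta_k\|u_k-u_{k-1}\|\le\epsilon_k$. Put $t_k=(1-\beta_k)[u_k+\theta_k(u_k-u_{k-1})]$.
>
> **Step 2:** Put $y_k=t_k-\lambda_k\mathcal F(t_k)$. Stop if $y_k=t_k$.
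>
> **Step 3:** Put $z_k=y_k+\lambda_k[\mathcal F(t_k)-\mathcal F(y_k)]$.
>
> **Step 4:** Put $u_{k+1}=(1-\alpha_k)z_k+\alpha_k\mathcal T(z_k)$.
>
> **Step 5:** Compute $\lambda_{k+1}$ from (2), increase $k$ and return to Step 1.

All statements below concern the iterations that are completed. For each $\mu$, we fix an exponent

$$\gamma\ge2\quad\text{with}\quad\mu^2+\mu^\gamma<1,\qquad\text{taking }\gamma=2\text{ when }\mu<1/\sqrt2. \tag{6}$$

In particular, $2\mu^\gamma<1$. The height of the hump is measured by the *overshoot*

$$\mathcal H=\frac{\sup_{k\ge1}\|u_k-r^*\|}{R},\qquad R=\|u_1-r^*\|+\|r^*\|+\sup_k\frac{\epsilon_k}{\beta_k}.$$

Here $0/0=0$, and we assume $0<R<+\infty$ whenever $\mathcal H$ is used. The conditions of [1] make $R$ finite.

Assume (S1) and (S2), and write $x_k=t_k-r^*$ and $p_k=p(\lambda_kM)$. Since $\mathcal F(r^*)=0$, we have $t_k-y_k=\lambda_kMx_k$ and $\mathcal F(t_k)-\mathcal F(y_k)=\lambda_kM^2x_k$. In a completed iteration $Mx_k\ne0$, so $M^2x_k\neq0$ by Kato's inequality. Hence

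$$z_k-r^*=p_kx_k,\qquad\lambda_{k+1}=\min\Big\{\lambda_k+\varkappa_k,\ \frac{\mu\|Mx_k\|}{\|M^2x_k\|}\Big\}. \tag{7}$$

Thus Lemma 2 applies to $x_k$ with $\tau=\lambda_{k+1}$. Moreover, $\lambda_{k+1}\ge\min\{\lambda_k,\mu/L\}$. With $\Lambda_k=\max_{j\le k+1}\lambda_j$, it follows that

$$\lambda_{k+1}\ge\min\{\Lambda_k,\mu/L\}\ge\underline\lambda:=\min\{\lambda_1,\mu/L\}. \tag{8}$$

Finally, put $v_1=0$ and $v_k=(1-\beta_k)(u_k-r^*)$ for $k\ge2$. By Step 1,

$$x_k=v_k+\xi_k,\qquad\|\xi_k\|\le d_k, \tag{9}$$

where $d_1=\|u_1-r^*\|+\epsilon_1+\beta_1\|r^*\|$ and $d_k=\epsilon_k+\beta_k\|r^*\|$ for $k\ge2$. Note that $d_1\le R$, and that $d_k\le\beta_kR$ for $k\ge2$.

We begin with the bound that follows from summability alone.

**Lemma 4.** *Let (S1) and (S2) hold and let $P<+\infty$. Then*

$$\mathcal H\le\Big[\max\Big\{1,\frac{\lambda_1L}{\mu}\Big\}\prod_{k\ge1}\Big(1+\frac{L\varkappa_k}{\mu}\Big)\Big]^\gamma\le e^{\gamma K/\mu}.$$

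**Proof.** Let $g_k=\max\{1,\lambda_k/\lambda_{k+1}\}$. By (3) and Lemma 2(c), $\|u_{k+1}-r^*\|\le g_k^\gamma\|x_k\|$. Induction with (9) gives $\|u_{k+1}-r^*\|\le(g_1\cdots g_k)^\gamma R$.

Put $\hat\lambda_k=\max\{\lambda_k,\mu/L\}$. If $\lambda_{k+1}<\lambda_k$, both steps are at least $\mu/L$, so $g_k=\hat\lambda_k/\hat\lambda_{k+1}$. Otherwise $g_k=1$ and $\hat\lambda_{k+1}\le(1+L\varkappa_k/\mu)\hat\lambda_k$. In both cases
$$g_k\le(1+L\varkappa_k/\mu)\,\hat\lambda_k/\hat\lambda_{k+1}.$$
Multiplying these inequalities proves the first bound. The second follows from $1+t\le e^t$. $\square$

Lemma 4 charges for every drop of the step size, so successive humps multiply. Under the hypotheses of the next theorem they do not.

**Theorem 1.** *There is an absolute constant $\mu_0>0$ with the following property. Let (S1)–(S3) hold, let the increments be arbitrary, and assume that*

*(i) $\mu\le\mu_0$, or (ii) $M$ is normal.*

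*Then there are $C\ge1$ and $c\in(0,1)$, depending only on $\mu$, such that*

$$\|u_{k+1}-r^*\|\le C\Big(\frac{\Lambda_k}{\lambda_{k+1}}\Big)^{\gamma}E_k, \tag{10}$$

*where $E_1=d_1$, $E_k=\nu(1-\beta_k)E_{k-1}+d_k$ and $\nu=(1-c\,\underline\lambda^2\sigma^2)^{1/2}$.*

**Proof.** Let $\mu_0=\min\{1/16,\ c_0/\sqrt{32C_0}\}$, with the constants of Lemma 3. Note that $\underline\lambda\sigma<1$.

In case (i) we have $\gamma=2$. We take $C=16$ and $c=c_0/2$, so that $\nu^2\ge1/2$.

In case (ii), condition (6) allows us to choose $\omega\in[2\mu^\gamma,1)$ with

$$\mu^{\gamma/2}\le\omega^{\gamma+3}\sqrt{1-\mu^2}. \tag{11}$$

We take $C=\mu^{-\gamma/2}$ and $c=1-\omega^2$, so that $\nu\ge\omega$. In both cases $\nu\ge2\mu^\gamma$.

By (S3), (3) and (7),

$$v_{k+1}=S_kp_kx_k,\qquad S_k=(1-\beta_{k+1})[(1-\alpha_k)I+\alpha_kN],\qquad\|S_k\|\le1-\beta_{k+1}. \tag{12}$$

Each $S_k$ commutes with $M$.

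Fix a completed iteration $\bar k$, and put $\Lambda=\Lambda_{\bar k}$ and $W=C\Lambda^\gamma$. We prove by induction on $n\le\bar k$ that

$$\text{(A}_n\text{)}\quad\lambda_n^\gamma\|x_n\|\le WE_n,\qquad\qquad\text{(B}_n\text{)}\quad\lambda_{n+1}^\gamma\|x_n\|\le\nu WE_n .$$

Inequality (A$_1$) holds because $\|x_1\|\le d_1$.

**Claim 1:** *(A$_n$) and (B$_n$) imply (A$_{n+1}$) and $\lambda_{n+1}^\gamma\|u_{n+1}-r^*\|\le WE_n$.*

By Lemma 2(c),
$$\lambda_{n+1}^\gamma\|p_nx_n\|\le\max\{\lambda_{n+1}^\gamma,\,2\mu^\gamma\lambda_n^\gamma\}\|x_n\|\le\nu WE_n.$$
The bound on $u_{n+1}$ follows from (3). By (9) and (12),
$$\lambda_{n+1}^\gamma\|x_{n+1}\|\le(1-\beta_{n+1})\nu WE_n+\Lambda^\gamma d_{n+1}\le WE_{n+1}.$$

It remains to derive (B$_n$) from the inequalities with smaller indices. Write $\tau=\lambda_{n+1}$ and $m_k=\max\{\lambda_{k-1},\lambda_k\}$. Those inequalities give

$$m_k^\gamma\|x_{k-1}\|\le WE_{k-1},\qquad2\le k\le n. \tag{13}$$

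**Claim 2:** *(B$_n$) holds in case (i).*

Let $J=(I+\tau M)^{-1}$, so that $\|J\|\le1$ and $I-J=\tau JM$. Lemma 2(a) gives $\|x_n-J^4x_n\|\le4\tau\|Mx_n\|\le8\mu\|x_n\|$. Since $\mu\le1/16$,

$$\|x_n\|\le2\|J^4x_n\|. \tag{14}$$

Write $f_k=f(\lambda_kM)$ and $e_k=e(\lambda_kM)$. By (9), (12) and Lemma 3,
$$v_{k+1}=S_k\big(f_kv_k+p_k\xi_k+e_k\lambda_k^2M^2v_k\big).$$
Solving this recursion from $v_1=0$ yields

$$J^4x_n=J^4\xi_n+\sum_{k=1}^{n-1}S_{n-1}\cdots S_k\,J^4f_{n-1}\cdots f_{k+1}\big(p_k\xi_k+e_k\lambda_k^2M^2v_k\big). \tag{15}$$

We take one resolvent out of each $f_j$. Monotonicity gives
$$\|(I+\sqrt{c_0}\lambda_jM)^{-1}\|^2\le(1+c_0\underline\lambda^2\sigma^2)^{-1}\le\nu^2.$$
What remains of $J^4f_{n-1}\cdots f_{k+1}$ is $h_k(M)$, where
$$h_k(s)=(1+\tau s)^{-4}\prod_{j=k+1}^{n-1}(1+\sqrt{c_0}\lambda_js)f(\lambda_js).$$
Put $\Sigma_k=\tau^2+\sum_{j=k+1}^{n-1}\lambda_j^2$. By (5),

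$$|h_k(i\zeta)|\le(1+\tau^2\zeta^2)^{-2}\prod_{j=k+1}^{n-1}(1+c_0\lambda_j^2\zeta^2)^{-2}\le(1+c_0\Sigma_k\zeta^2)^{-2}. \tag{16}$$

Let $w_k=\nu^{n-k}\prod_{j=k+1}^n(1-\beta_j)$. The definition of $E_n$ shows that

$$\sum_{k=1}^nw_kd_k=E_n,\qquad w_kE_k\le E_n. \tag{17}$$

Taking norms in (15), we obtain

$$\|J^4x_n\|\le d_n+\nu^{-1}\sum_{k=1}^{n-1}w_k\Big(\|h_k(M)p_k\|\,d_k+\|h_k(M)e_k\lambda_k^2M^2v_k\|\Big). \tag{18}$$

Since $|p(i\zeta)|\le1+\zeta^2$, Lemma 1 and the first bound in (16) give $\|h_k(M)p_k\|\le\Lambda^2/\tau^2$. By (17), the terms of (18) containing $d_1,\dots,d_n$ add up to at most $2\Lambda^2\tau^{-2}E_n$.

We turn to the other terms. The one with $k=1$ vanishes. For $k\ge2$, commutativity gives

$$h_k(M)e_k\lambda_k^2M^2v_k=S_{k-1}\,\big[h_k(M)e_kp_{k-1}\big]\,\lambda_k^2M^2x_{k-1}. \tag{19}$$

In this order, $\lambda_k^2M^2$ acts on the vector from which $\lambda_k$ was computed. Hence, by Lemma 2(a) and (13),

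$$\|\lambda_k^2M^2x_{k-1}\|\le2\mu^2WE_{k-1}/m_k^2. \tag{20}$$

For the bracket in (19), we use the two inequalities
$$1+\lambda_{k-1}^2\zeta^2\le\frac{m_k^2}{\lambda_k^2}(1+\lambda_k^2\zeta^2),\qquad(1+\lambda_k^2\zeta^2)(1+c_0\Sigma_k\zeta^2)\ge c_0\Sigma_{k-1}\zeta^2 .$$
Together with Lemma 1, (5) and (16), they give

$$\|h_k(M)e_kp_{k-1}\|\le\sup_{\zeta}\frac{C_0m_k^2\lambda_k^2\zeta^4}{(1+\lambda_k^2\zeta^2)(1+c_0\Sigma_k\zeta^2)^2}\le\frac{C_0m_k^2\lambda_k^2}{c_0^2\Sigma_k\Sigma_{k-1}}=\frac{C_0m_k^2}{c_0^2}\Big(\frac1{\Sigma_k}-\frac1{\Sigma_{k-1}}\Big). \tag{21}$$

By (17), $\nu^{-1}w_k\|S_{k-1}\|E_{k-1}\le\nu^{-2}w_{k-1}E_{k-1}\le2E_n$. The differences in (21) telescope, and their sum is at most $1/\Sigma_{n-1}=\tau^{-2}$. Combining (14) and (18)–(21), we conclude that
$$\tau^2\|x_n\|\le\Big(4\Lambda^2+\frac{8C_0\mu^2}{c_0^2}W\Big)E_n\le\frac W2E_n\le\nu WE_n .$$

**Claim 3:** *(B$_n$) holds in case (ii).*

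Put $b=\sqrt\mu/\tau$, and let $Q$ be the spectral projection of $M^*M$ for $[0,b^2]$. By Fuglede's theorem [18], a bounded operator commuting with a normal operator also commutes with its adjoint. Hence $Q$ commutes with $M$ and with every $S_k$.

By Lemma 2(a),
$$b^2\|x_n-Qx_n\|\le\|M^*Mx_n\|=\|M^2x_n\|\le\mu^2\tau^{-2}\|x_n\|.$$
Thus $\|x_n-Qx_n\|\le\mu\|x_n\|$, and so

$$\sqrt{1-\mu^2}\,\|x_n\|\le\|Qx_n\|. \tag{22}$$

For $x$ in the range of $Q$ we have $\|Mx\|\le b\|x\|$ and $\|M^2x\|\le b\|Mx\|$. Therefore (4) gives

$$\|Qp_k\|\le\max\{1,\lambda_kb\}^2\ \text{ for all }k,\qquad\|Qp_k\|\le\nu\ \text{ if }\lambda_kb\le\omega. \tag{23}$$

Let $V=\omega^{-\gamma-2}(\Lambda/\tau)^\gamma=\omega^{-2}(b/\omega)^\gamma W$. We show that $\|Qx_k\|\le VE_k$ for $k=1,\dots,n$. This holds for $k=1$ because $V\ge1$. By (9) and (12), it passes from $k<n$ to $k+1$ as soon as

$$\|Qp_kx_k\|\le\nu VE_k. \tag{24}$$

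If $\lambda_kb\le\omega$, then (24) follows from (23). Suppose that $\lambda_kb>\omega$. First,
$$\|Qp_k\xi_k\|\le(\Lambda/\tau)^2d_k\le\nu Vd_k.$$
This settles $k=1$. For $k\ge2$, we interchange the last two steps and write $Qp_kv_k=S_{k-1}Qp_{k-1}(p_kx_{k-1})$. Lemma 2(b) gives $\|p_kx_{k-1}\|\le\|x_{k-1}\|$. Since $m_kb/\omega>1$, (23) gives $\|Qp_{k-1}\|\le(m_kb/\omega)^\gamma$. By (13),
$$\|Qp_kv_k\|\le(1-\beta_k)(b/\omega)^\gamma WE_{k-1}\le\nu^2(1-\beta_k)VE_{k-1}.$$
Adding the two estimates proves (24).

Finally, (22) and (11) give
$$\tau^\gamma\|x_n\|\le\frac{\Lambda^\gamma E_n}{\omega^{\gamma+2}\sqrt{1-\mu^2}}\le\omega WE_n\le\nu WE_n.$$

This completes the induction. Claim 1 with $n=\bar k$ is (10). $\square$

**Corollary 1.** *Under the hypotheses of Theorem 1, the following hold.*

*(a) If $P<+\infty$, then $\mathcal H\le C\max\{1,K/\mu\}^\gamma$. Here $\gamma=2$ if $\mu<1/\sqrt2$.*

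*(b) Let $M$ be invertible, and let $\beta_k\to0$ and $\epsilon_k\to0$. For arbitrary increments $\varkappa_k\in[0,+\infty]$, the algorithm either stops with $t_k=r^*$ or satisfies $\|u_k-r^*\|\to0$. The convergence is R-linear if $\epsilon_k=0$ and $\beta_kr^*=0$ for all $k$.*

**Proof.** For (a), use $E_k\le R$, $\Lambda_k\le\lambda_1+P$ and (8) in (10).

For (b), we have $\sigma>0$, so $\nu<1$. By (7), $\Lambda_k\le\max\{\lambda_1,\mu/\sigma\}$, so $\Lambda_k/\lambda_{k+1}$ is bounded. Since $E_k\le\nu E_{k-1}+d_k$ and $d_k\to0$, we have $E_k\to0$. If $d_k=0$ for $k\ge2$, then $E_k\le\nu^{k-1}d_1$. If the algorithm stops, then $Mx_k=0$, and hence $t_k=r^*$. $\square$

We now show that these conclusions do not extend to all affine problems. In the next two theorems, $\mathcal X=\mathcal Y=\mathbb R^2$, $q=0$ and $r^*=0$. We take $\theta_k=0$, which [1] permits, and accordingly $\epsilon_k=0$. Then $R=\|u_1\|$ and $x_k=(1-\beta_k)u_k$. Write $\Pi_n=\prod_{k\le n}(1-\beta_k)$.

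**Theorem 2.** *Let $0.9\le\mu<1$, $L>0$ and $\mathcal T=I$. There are a strongly monotone $2\times2$ matrix $M$ with $\|M\|=L$, a step $\lambda_1\le2/L$ and a point $u_1\ne0$ with the following property. If $\varkappa_k\ge3/L$ for $k\le3n$, then*

$$\|u_{3n+1}\|=\Big(\frac{5103}{3200}\Big)^n\,\Pi_{3n}\,\|u_1\|.$$

**Proof.** Put $w=\mu^2\in[0.81,1)$ and

$$a=\frac{400w^2+525w-529}{20(50w-23)}=0.4w+0.709-\frac{10.143}{50w-23}. \tag{25}$$

On $[0.81,1]$ we have $da/dw>1$, and the endpoint values of $a$ are $0.4534$ and $11/15$. Hence $0.45\le a\le0.74$ and $w\ge a+0.26$. Define
$$B=\begin{pmatrix}a&-d\\ b&\frac52-a\end{pmatrix},\qquad b=\sqrt{w-a^2},\qquad d=\frac{\frac{23}8-a(\frac52-a)}{b}.$$
Its trace is $5/2$ and its determinant is $23/8$.

**Claim 1:** *$B$ is strongly monotone and $\|B\|<3.5$.*

The diagonal entries are positive, so strong monotonicity is equivalent to
$$\Delta:=4a(\tfrac52-a)-(d-b)^2>0.$$
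We have $b(d-b)=\frac{23}8-w-\frac52a+2a^2\in(0,1.345]$, so $b^2(d-b)^2<1.81$.

If $a\le0.55$, then $b^2\ge0.5$ and $4a(\frac52-a)\ge3.69$. If $a\ge0.55$, then $b^2\ge0.26+a(1-a)\ge0.45$ and $4a(\frac52-a)\ge4.29$. In both cases $4a(\frac52-a)b^2>1.81$, and therefore $\Delta>0$.

The sum of the squared entries of $B$ is $12-\Delta$. This gives the bound on the norm.

**Claim 2:** *The step sizes and the lines spanned by the iterates have period three.*

The Cayley–Hamilton identity $B^2=\frac52B-\frac{23}8I$ gives

$$p(\tfrac25B)=\tfrac{27}{50}I,\qquad p(B)=\tfrac32(B-\tfrac54I),\qquad p(B)^2=-\tfrac{189}{64}I. \tag{26}$$

Let $g=(1,0)^T$ and $g'=(B-\frac54I)g$. Then $\|Bg\|=\mu$ and $Bg'=(\frac54B-\frac{23}8I)g$. Hence
$$\|g'\|^2=w-\tfrac52a+\tfrac{25}{16},\qquad\|Bg'\|^2=\tfrac{25}{16}w-\tfrac{115}{16}a+\tfrac{529}{64}.$$
With these formulas, (25) is equivalent to $\|Bg'\|=\frac52\mu\|g'\|$.

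Let $h=\|B\|/L$, $M=B/h$, $\lambda_1=\frac25h$ and $u_1=B^{-1}g$. By (7) and (26), the algorithm runs as follows:

| $k \bmod 3$ | $Mx_k$ is parallel to | $\lambda_k$ | $p_k$ | $\lambda_{k+1}$ |
|---|---|---|---|---|
| $1$ | $g$ | $\frac25h$ | $\frac{27}{50}I$ | $h$ |
| $2$ | $g$ | $h$ | $p(B)$ | $h$ |
| $0$ | $g'$ | $h$ | $p(B)$ | $\frac25h$ |

The only rise of the step size is $\frac35h<3/L$, which the increments allow. The product of the three matrices $p_k$ is $-\frac{27}{50}\cdot\frac{189}{64}I=-\frac{5103}{3200}I$. This proves the theorem. $\square$

Let $\mathcal R_\psi$ denote the rotation of $\mathbb R^2$ through the angle $\psi$. For $\psi=0$, the next problem is covered by Theorem 1 for every $\mu$.

**Theorem 3.** *Let $\mu,\alpha\in(0,1)$ and $0<\psi_0\le\pi/2$. There are $\delta\in(0,1)$ and $\psi\in(0,\psi_0)$ with the following property. For any $L>0$ and $\lambda_1>0$, let*
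$$M=L\begin{pmatrix}1&0\\0&\delta\end{pmatrix},\qquad\mathcal T=\tfrac12\mathcal R_\psi,\qquad\alpha_k=\alpha,\qquad u_1=(0,-1)^T.$$
*If $n\ge2$ and $\varkappa_k\ge\mu/(\delta L)$ for $k\le n$, then $\|u_{n+1}\|\ge2^n\,\Pi_n$.*

**Proof.** The matrix $(1-\alpha)I+\alpha\mathcal T$ is a rotation $\mathcal R_\phi$ times a scalar that is at least $1-\alpha$. The angle $\phi$ depends continuously on $\psi$. It equals $0$ at $\psi=0$ and some $\phi_0\in(0,\pi/2)$ at $\psi=\psi_0$. It therefore suffices to choose $\delta$ and $\phi\in(0,\phi_0)$.

The quotient in (7) is at most $\mu/(\delta L)$, so it determines $\lambda_{k+1}$ for $k\le n$. Let $\vartheta_k$ be the polar angle of $u_k$, and let $\eta_k=1/(\lambda_kL)$. Then

$$\vartheta_{k+1}=\phi+\Theta\Big(\vartheta_k,\frac{\eta_k^2-\delta\eta_k+\delta^2}{\eta_k^2-\eta_k+1}\Big),\qquad\eta_{k+1}=\frac1\mu\Big(\frac{\cos^2\vartheta_k+\delta^4\sin^2\vartheta_k}{\cos^2\vartheta_k+\delta^2\sin^2\vartheta_k}\Big)^{1/2}. \tag{27}$$

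For $a>0$, $\Theta(\cdot,a)$ denotes the increasing homeomorphism of $\mathbb R$ that fixes the multiples of $\pi/2$ and satisfies $\tan\Theta(\vartheta,a)=a\tan\vartheta$. For $|\vartheta|<\pi/2$ it equals $\arctan(a\tan\vartheta)$. Hence, for $|\vartheta_k|<\pi/2$, the map (27) extends smoothly to $\delta=0$ and $\eta_k=0$.

Since $\vartheta_1=-\pi/2$, we have, whatever $\lambda_1$ is,

$$(\vartheta_2,\eta_2)=(\phi-\pi/2,\ \delta/\mu). \tag{28}$$

**Claim 1:** *There are an integer $m$ and $\phi^*\in(0,\phi_0)$ such that, for all small $\delta>0$, some choice $\phi=\phi(\delta)$ gives $\vartheta_{m+1}=\pi/2$, with $\phi(\delta)\to\phi^*$ as $\delta\to0$.*

Let $G_\phi(\vartheta)=\phi+\Theta(\vartheta,1/p(\mu))$. For $\delta=0$, (27) and (28) give $(\vartheta_3,\eta_3)=(\phi,1/\mu)$. They then give $\vartheta_{j+2}=G_\phi^j(0)$ as long as $\vartheta_2,\dots,\vartheta_{j+1}$ lie in $(-\pi/2,\pi/2)$.

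For $j\ge1$, $G_\phi^j(0)$ is continuous and strictly increasing in $\phi$, and it vanishes at $\phi=0$. For $\phi>0$ it is also strictly increasing in $j$. Since $p(\mu)<1$, we have $G_\phi(\vartheta)\ge\vartheta+\phi$ on $[0,\pi/2]$. So $G_{\phi_0}^{m-1}(0)>\pi/2$ for some $m$, and there is $\phi^*\in(0,\phi_0)$ with $G_{\phi^*}^{m-1}(0)=\pi/2$.

At $(\phi,\delta)=(\phi^*,0)$, the angles $\vartheta_2,\dots,\vartheta_m$ lie in $(-\pi/2,\pi/2)$. Thus $\vartheta_{m+1}$ is continuous in $(\phi,\delta)$ near this point. On $\delta=0$, the difference $\vartheta_{m+1}-\pi/2$ changes sign at $\phi^*$. The intermediate value theorem proves the claim.

**Claim 2:** *The stated growth holds for small $\delta$.*

With $\phi=\phi(\delta)$, the point $u_{m+1}$ lies on the vertical axis. The state at index $m+2$ is therefore (28) again, with the angle increased by $\pi$. Consequently, $\lambda_kL=\mu/\delta$ and $|\cos\vartheta_k|=\sin\phi$ whenever $k\equiv2\pmod m$.

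Apart from the factor $1-\beta_k$, each such iteration multiplies the norm by at least $(1-\alpha)p(\mu/\delta)\sin\phi(\delta)$. This number tends to $+\infty$ as $\delta\to0$. Every other iteration multiplies the norm by at least $\frac34(1-\alpha)$, because $p\ge3/4$ on $\mathbb R$.

At least $n/(2m)$ of the first $n\ge2$ iterations are of the first kind. Since $m$ does not depend on $\delta$, a sufficiently small $\delta$ gives the result for all $n$. $\square$

**Remark 1.** The cycle in Theorem 3 is attracting for small $\delta$. At index $m+1$, the only nonzero entry of the Jacobian of (27) is $\partial\vartheta_{k+1}/\partial\vartheta_k$, and it stays bounded as $\delta\to0$. At the next index, both derivatives with respect to $\vartheta_k$ tend to zero. The other Jacobians along the cycle stay bounded. Hence the Jacobian of the return map tends to zero.

For small $\delta$, the return map therefore sends a small closed disc about the periodic state into its interior, and so do the return maps of nearby matrices. Thus, with sufficiently large increments, geometric growth occurs for an open set of matrices $M,\mathcal T$, initial points and initial steps.

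**Corollary 2.** *Fix $\beta_k\in[0,1)$ with $\beta_k\to0$. Consider the problems of Theorem 2, or those of Theorem 3 with $\lambda_1\le2/L$.*

*(a) If $\inf_k\varkappa_k>0$, the iterates are unbounded for all large $L$.*

*(b) If $\varkappa_k=k^{-a}$ with $a>1$, then $\log\mathcal H$ has exact order $L^{1/a}$ as $L\to+\infty$.*

*(c) There are finitely supported increment sequences for which $K\to+\infty$ and $\log\mathcal H$ has exact order $K$.*

**Proof.** Let $\kappa=3$ for Theorem 2 and $\kappa=\mu/\delta$ for Theorem 3. Since $\Pi_n=e^{-o(n)}$, there is $c_1>0$ such that, for large $n$, the inequalities $\varkappa_1,\dots,\varkappa_n\ge\kappa/L$ imply $\mathcal H\ge e^{c_1n}$. This gives (a).

For the lower bound in (b), take $n=\lfloor(L/\kappa)^{1/a}\rfloor$. The upper bound follows from Lemma 4, because
$$\sum_{k\ge1}\log\Big(1+\frac{L}{\mu k^a}\Big)\le\Big(\frac L\mu\Big)^{1/a}\int_0^{+\infty}\log(1+t^{-a})\,dt.$$

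For (c), take $\varkappa_k=\kappa/L$ for $k\le n$ and $\varkappa_k=0$ afterwards. Then $\kappa n\le K\le2+\kappa n$, and Lemma 4 again gives the upper bound. $\square$

## 4. Illustrations

The values below come from exact formulas, not from simulations. In all three examples, $\mathcal T=I$, $q=0$ and $\theta_k=\epsilon_k=0$.

**Example 1.** Let $\mathcal X=\mathbb R$, $\mathcal F(u)=Lu$ and $P=0$. The first iteration gives $\mathcal H\ge(1-\beta_1)p(K)\ge\frac34(1-\beta_1)K^2$. Hence the exponent two in Corollary 1(a) cannot be lowered.

**Example 2.** Apply the subgradient extragradient method of [1] (Algorithm 1 there) to the same problem, with $\beta_k\le1/2$. Its extragradient step is again multiplication by $p(s_k)$, where $s_k=\lambda_kL$. However, its step size rule, formula (15) of [1], becomes
$$s_{k+1}=\min\Big\{s_k,\ \frac\mu2\Big(s_k+\frac1{s_k}\Big)\Big\}\ge\frac\mu2s_k.$$
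For large $K$, we therefore have $s_k\ge\sqrt K$ during at least $\log K/(2\log(2/\mu))$ iterations. Each of them multiplies $|u_k|$ by at least $3K/8$. The overshoot grows faster than every power of $K$, so Corollary 1(a) has no analogue for that rule.

**Example 3.** In Theorem 2, take $\varkappa_k=k^{-2}$ and the weights $\beta_k=1/(2k+4)$ from Example 1 of [1]. The theorem applies when $27n^2\le L$. Since $(1-\beta_k)^2\ge(k+1)/(k+2)$, we have $\Pi_{3n}\ge\sqrt{2/(3n+2)}$. Table 1 lists the resulting bounds.

**Table 1.** Lower bounds on the overshoot in Example 3.

| $L$ | Iterations $3n$ | Lower bound on $\mathcal H$ |
|---|---|---|
| $10^4$ | 57 | $10^{3}$ |
| $10^5$ | 180 | $10^{11}$ |
| $10^6$ | 576 | $10^{37}$ |

## 5. Discussion

1. For unconstrained monotone affine problems with an invertible operator, the summability assumption of [1] can be removed under the hypotheses of Theorem 1. It cannot be removed in general, even in the plane with a strongly monotone linear operator and a linear contraction.
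2. The examples do not contradict the convergence theorem of [1]. With summable increments, they show that convergence can be preceded by an exponentially high hump.
3. The fixed point step can be the cause of the hump. In Theorem 3, that step strictly reduces the norm of every nonzero vector. Yet omitting it makes the overshoot polynomial, by Corollary 1(a).
4. The two step size rules of [1] come with the same convergence guarantee, but Example 2 separates them already in dimension one.
5. The constant $\mu_0$ produced by our proof is very small, and we have not optimized it. For non-normal operators under (S1)–(S3), we leave the range $\mu_0<\mu<0.9$ open. Our upper bounds also do not cover proper feasible sets, such as the box used in Example 1 of [1].

## References

1. Khunpanuk, C.; Panyanak, B.; Pakkaranang, N. A new construction and convergence analysis of non-monotonic iterative methods for solving ρ-demicontractive fixed point problems and variational inequalities involving pseudomonotone mapping. *Mathematics* **2022**, *10*, 623.
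2. Korpelevich, G. The extragradient method for finding saddle points and other problems. *Matecon* **1976**, *12*, 747–756.
3. Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **2000**, *38*, 431–446.
4. Yang, J.; Liu, H. Strong convergence result for solving monotone variational inequalities in Hilbert space. *Numer. Algorithms* **2019**, *80*, 741–752.
5. Liu, H.; Yang, J. Weak convergence of iterative methods for solving quasimonotone variational inequalities. *Comput. Optim. Appl.* **2020**, *77*, 491–508.
6. Tan, B.; Fan, J.; Qin, X. Inertial extragradient algorithms with non-monotonic step sizes for solving variational inequalities and fixed point problems. *Adv. Oper. Theory* **2021**, *6*.
7. Malitsky, Y. Golden ratio algorithms for variational inequalities. *Math. Program.* **2020**, *184*, 383–410.
8. Shen, L.; Kılınç-Karzan, F. Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities. *arXiv* **2026**, arXiv:2604.07662.
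9. Ou, H.; Themelis, A.; Latafat, P. An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity. *arXiv* **2026**, arXiv:2609.15936.
10. Barzilai, J.; Borwein, J.M. Two-point step size gradient methods. *IMA J. Numer. Anal.* **1988**, *8*, 141–148.
11. Raydan, M. On the Barzilai and Borwein choice of steplength for the gradient method. *IMA J. Numer. Anal.* **1993**, *13*, 321–326.
12. Dai, Y.-H.; Liao, L.-Z. R-linear convergence of the Barzilai and Borwein gradient method. *IMA J. Numer. Anal.* **2002**, *22*, 1–10.
13. Dai, Y.-H.; Al-Baali, M.; Yang, X. A positive Barzilai–Borwein-like stepsize and an extension for symmetric linear systems. In *Numerical Analysis and Optimization*; Springer: Cham, Switzerland, 2015; pp. 59–75.
14. Burdakov, O.; Dai, Y.-H.; Huang, N. Stabilized Barzilai–Borwein method. *J. Comput. Math.* **2019**, *37*, 916–936.
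15. von Neumann, J. Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes. *Math. Nachr.* **1951**, *4*, 258–281.
16. Brenner, P.; Thomée, V. On rational approximations of semigroups. *SIAM J. Numer. Anal.* **1979**, *16*, 683–694.
17. Kato, T. On an inequality of Hardy, Littlewood, and Pólya. *Adv. Math.* **1971**, *7*, 217–218.
18. Fuglede, B. A commutativity theorem for normal operators. *Proc. Natl. Acad. Sci. USA* **1950**, *36*, 35–40.
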